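\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Q}[1]{Q^{(m)}_{#1}}

\begin{document}
\title{A Short Proof of the Rank Conditions for\\Capacity-Achieving Linear Private Information Retrieval\\with Adversarial Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private information retrieval (PIR) lets a user obtain a message from replicated servers without disclosing which one.
Miki and Matsushima gave two rank conditions characterizing the linear schemes that achieve capacity when servers collude, fail to respond, or respond falsely.
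Existing derivations trace equality through an information-theoretic converse and then translate entropies into ranks.
We give a short, self-contained proof from one count of basis vectors and one recursion.
The setting is zero-error linear PIR in which no server transmits redundant symbols and fewer servers collude than are used for decoding.
The robust and Byzantine conditions are proved as printed, and also under collusion.
The colluding conditions are proved with a printed maximum over coalitions replaced by ``for every coalition'', as in the original derivation.
An example shows that this correction is needed.
\end{abstract}

\section{Introduction}
A request to a database can reveal much about the person who makes it.
Private information retrieval (PIR) hides the request by dividing it among several servers that hold the same messages.
The efficiency of a scheme is its rate, the number of desired symbols obtained per downloaded symbol, and the best possible rate is the capacity \cite{SJ1}.
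The capacity is also known when servers pool their queries (colluding PIR), stay silent (robust PIR), or lie (Byzantine PIR) \cite{SJ2,BU}.

In a linear scheme each query is a matrix, so one may ask which matrices give correctness, privacy, and a rate equal to the capacity.
Miki and Matsushima \cite{MM} addressed this question in all three scenarios.
Their main result \cite[Theorems 3 and 5]{MM} characterizes capacity achievability by two rank conditions.
The first says that the queries remain independent on every set of messages containing the desired one.
The second says that, on the undesired messages, the queries of a single coalition span those of all servers.

This paper proves the characterization by elementary linear algebra.
We consider zero-error linear schemes, charge each response its rank, and assume that the coalition size $T$ is less than the number $S$ of responses used for decoding.
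The proof follows one quantity, the expected rank seen by a random coalition.
It obeys a recursion with only two inequalities, and their equality cases are precisely the two rank conditions.
The recursion is the rank form of the known converse \cite{SJ2,ZX}.
The simplification comes from using ranks from the outset: marking a basis then replaces the entropy inequalities and their equality theory, and nothing has to be translated afterwards.
The rate bound, necessity, and sufficiency for colluding PIR come out together.
None of our proofs relies on a cited result.

One printed statement needs a correction.
In \cite[Theorem 5]{MM}, the second condition is displayed with a maximum over coalitions, although the proof and the discussion there require it of every coalition.
With the maximum, the conditions are necessary but not sufficient (Section \ref{sec:idle}).
We prove the equivalence with ``every coalition''.
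For robust and Byzantine PIR we show that the maximum does suffice, so the conditions of \cite[Theorem 3]{MM} stand as printed.

Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the model, and Section \ref{sec:related} reviews earlier proofs and a small scheme.
Section \ref{sec:conditions} contains the proofs.
Section \ref{sec:confirmation} tests the conditions on the small scheme.

\section{Notation}\label{sec:notation}
We write $[i:j]=\{i,\dots,j\}$ and work over a fixed finite field $\mathbb{F}$.
Given matrices $A_j$ with equally many columns, $A_{\cK}$ is the vertical stack of those with $j\in\cK$, and $A_{1:n}=A_{[1:n]}$.
If the columns of $A$ are divided into $M$ blocks, $A[\cI]$ keeps the blocks indexed by $\cI\subseteq[1:M]$.
We put $\bar m=[1:M]\setminus\{m\}$ and abbreviate $\{m\}$ to $m$.
An empty matrix has rank $0$.

Two basic facts will be used.
\begin{itemize}
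\item[(F1)] $\rank A_{\cK}\le\sum_{j\in\cK}\rank A_j$. Equality means that the row spaces form a direct sum, so it passes to subsets of $\cK$.
\item[(F2)] $\rank A_{\cK'}\le\rank A_{\cK}$ for $\cK'\subseteq\cK$. Equality means that the rows of $A_{\cK'}$ span those of $A_{\cK}$, so it survives the deletion of columns.
\end{itemize}

\section{Problem Statement}\label{sec:problem}
Let $M\ge2$ and $1\le T<S$.
There are $N=S+\mu$ servers, where
\begin{itemize}
\item $\mu=0$ in colluding PIR;
\item $\mu=U>0$ in robust PIR, in which any $U$ responses may be missing;
\item $\mu=2B>0$ in Byzantine PIR, in which up to $B$ responses may be changed arbitrarily.
\end{itemize}
Any $T$ servers may collude.
This includes the settings of \cite{MM}, which has $T\ge2$ in the first scenario and $T=1$ in the other two.
Throughout, $\cT$ and $\kappa$ denote subsets of $[1:N]$ with $|\cT|=T$ and $|\kappa|=S$.

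Every server holds the column vector $W\in\mathbb{F}^{ML}$ formed by $M$ independent uniform messages $W_1,\dots,W_M\in\mathbb{F}^L$.
The user draws a uniform index $\theta\in[1:M]$ and a uniform key $F$ from a finite set $\mathcal{F}$, with $\theta,F,W$ independent.
When $\theta=m$ and $F=f$, server $j$ receives a matrix $\Q{j}=\Q{j}(f)$, which has a block of $L$ columns for each message.
Its honest response is $\Q{j}W$.
The requirements are as follows.
\begin{itemize}
\item[] [Correctness] For all $m$, $f$, and $W$, and all permitted faults, the user recovers $W_m$ from $m$, $f$, and the received responses.
\item[] [Privacy] $I(\theta;Q^{(\theta)}_{\cT},W)=0$ for every $\cT$.
\end{itemize}

A server need only transmit the symbols belonging to a row basis of its query.
The expected download from a set $\cK$ of servers is therefore
\begin{equation}
d_{\cK}=\sum_{j\in\cK}\E\rank\Q{j},
\end{equation}
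which in a private scheme does not depend on $m$ (Theorem \ref{thm:privacy}).
This is the sum of the entropies of the responses given the queries, the cost used in the proofs of \cite{MM}.\footnote{Some such convention is unavoidable, since repeating a row changes no rank. If every row is charged, the cost is at least $d_{\cK}$, with equality exactly when these queries always have full row rank. Theorems \ref{thm:colluding} and \ref{thm:robust} then hold with full row rank of each query as an additional condition.}
Put
\begin{equation}
\rho=\frac TS,\qquad C=\frac{1-\rho}{1-\rho^M}=\frac1{1+\rho+\dots+\rho^{M-1}}.
\end{equation}
The rates, and the capacities found in \cite{SJ2,BU}, are
\begin{align}
&[\text{Colluding}] && \cR=L/d_{[1:S]}, && \text{capacity } C,\\
&[\text{Robust}] && \cR=L/\max\nolimits_\kappa d_\kappa, && \text{capacity } C,\\
&[\text{Byzantine}] && \cR=L/d_{[1:N]}, && \text{capacity } (S/N)\,C.
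\end{align}
In robust PIR only the $S$ responses that arrive are charged.
Taking the mean over $\kappa$ instead of the worst case would not change our results.
A scheme \emph{achieves capacity} if its rate equals the value listed.

\section{Related Work}\label{sec:related}
\subsection{Miki and Matsushima's Conditions \cite{MM}}
Continuing \cite{MMM}, this work takes three entropy equalities from the converse for non-colluding PIR and seven from the converse for colluding PIR.
Each list is reduced to two conditions on the responses, which are then expressed by ranks.
Robust and Byzantine schemes are treated by restricting them to $S$ servers, and we use that reduction too.

\subsection{Dornadula, Pant, Kurri, and Krishnan's Conditions \cite{DPKK}}
Tian, Sun, and Chen \cite{TSC} derived necessary conditions for $T=1$ from equality in the converse.
Dornadula et al.\ extend this method to a characterization for decomposable schemes and arbitrary collusion patterns, and recover the colluding rank conditions as a special case.
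Theirs is the closest proof we know of.
It uses a linear program, two lemmas on mutual information, the fractional Shearer inequality with its equality conditions from \cite{JKCP}, and a separate passage to ranks.
Their class of schemes and patterns is wider than ours, but their model has no faulty servers.
Their property P3 is imposed on every coalition, like our condition \eqref{eq:span}.

\subsection{Zhang and Xu's Colluding PIR \cite{ZX}}\label{sec:scheme}
Zhang and Xu present the converse of \cite{SJ2} as an entropy recursion based on Han's inequality \cite{Han}, and deduce necessary rank identities.
Our recursion \eqref{eq:step} corresponds to their Lemma 2.

We shall use the scheme of their Example 1, written here for general $T$ instead of $T=2$.
It has $M=2$, $L=T+1$, and $T+1$ servers.
The key consists of an ordered basis $u_1,\dots,u_{T+1}$ of $\mathbb{F}^L$ and a linearly independent tuple $v_1,\dots,v_T$ in $\mathbb{F}^L$, all row vectors.
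Put $v_{T+1}=v_1+\dots+v_T$.
Let $(a_j,b_j)=(u_j,v_j)$ if $m=1$, and $(a_j,b_j)=(v_j,u_j)$ if $m=2$.
The queries are
\begin{equation}\label{eq:scheme}
\Q{j}=\begin{pmatrix}a_j&0\\0&b_j\end{pmatrix}\quad(j\le T),\qquad
\Q{T+1}=\begin{pmatrix}a_{T+1}&b_{T+1}\end{pmatrix}.
\end{equation}

\section{Conditions for PIR Properties}\label{sec:conditions}
We first put correctness and privacy in matrix form by standard arguments, which gives \cite[Theorems 1, 2, and 4]{MM}.
We then prove the capacity conditions.

\subsection{Conditions for Correctness}
Let $P_m$ be the $L\times ML$ matrix with $P_mW=W_m$.

\begin{theorem}[Condition for Correctness]\label{thm:correct}
In each scenario, a linear scheme is correct if and only if, for all $m$, $f$, and $\kappa$, some matrix $D$ satisfies $D\Q{\kappa}=P_m$.
In that case,
\begin{equation}\label{eq:peel}
\rank\Q{\kappa}[\cI]=L+\rank\Q{\kappa}[\cI\setminus m]\qquad\text{whenever } m\in\cI.
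\end{equation}
\end{theorem}
\begin{proof}
Fix $m$ and $f$.
Two libraries $W,W'$ can produce the same received responses exactly when their honest responses agree on some $\kappa$.
(In the Byzantine case, $B$ changes on each side can reconcile two lists exactly when they differ in at most $2B=N-S$ places.)
Correctness thus means $\ker\Q{\kappa}\subseteq\ker P_m$ for every $\kappa$, which is equivalent to the existence of $D$.

The row space of $\Q{\kappa}[\cI]$ then contains all vectors supported on block $m$.
Deleting that block maps it onto the row space of $\Q{\kappa}[\cI\setminus m]$, and these vectors form the kernel, of dimension $L$.
\end{proof}

\subsection{Conditions for Privacy}
\begin{theorem}[Condition for Privacy]\label{thm:privacy}
A scheme is private if and only if, for every $\cT$, the distribution of $\Q{\cT}$ does not depend on $m$.
Equivalently, $|\{f:\Q{\cT}(f)=q\}|$ does not depend on $m$, for every $\cT$ and every tuple $q$ of queries.
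\end{theorem}
\begin{proof}
As $W$ is independent of $(\theta,F)$, privacy says that $Q^{(\theta)}_{\cT}$ is independent of $\theta$.
Given $\theta=m$, the probability of $q$ is the stated count divided by $|\mathcal{F}|$.
\end{proof}

\subsection{Conditions for Colluding Capacity}
The following lemma is Han's inequality \cite{Han} for ranks, together with its equality case.
The statement is known; see \cite{JKCP} for submodular functions and \cite[Lemma 12]{ZX} for a special case.
For matrices, the familiar device of counting basis vectors proves both parts.

\begin{lemma}[Rank Seen by a Random Coalition]\label{lem:basis}
Let $1\le T<S$, let $A_1,\dots,A_S$ be matrices with equally many columns, and let $\cT$ be a uniformly random $T$-subset of $[1:S]$.
Then $\E\rank A_{\cT}\ge\rho\rank A_{1:S}$, with equality if and only if $\rank A_{1:S}=\sum_j\rank A_j$.
\end{lemma}
\begin{proof}
Mark a set of rows of $A_{1:S}$ that is a basis of its row space.
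The rank of $A_{\cT}$ is at least its number of marked rows, whose mean is $\rho\rank A_{1:S}$.

Equality holds exactly when every $A_{\cT}$ is spanned by its own marked rows.
The expansion of a row in the basis is unique, and the $T$-sets containing $j$ intersect in $\{j\}$ because $T<S$.
Hence equality holds exactly when every $A_j$ is spanned by its own marked rows, that is, when $\sum_j\rank A_j$ equals the total number of marked rows.
\end{proof}

\begin{theorem}[Conditions for Colluding Capacity]\label{thm:colluding}
Let $\mu=0$ and $1\le T<S$.
Every correct and private linear scheme has $\cR\le C$.
It achieves capacity if and only if, for all $m$ and $f$,
\begin{align}
\rank\Q{1:S}[\cI]&=\sum_{j=1}^S\rank\Q{j}[\cI] &&\text{for every }\cI\ni m,\label{eq:indep}\\
\rank\Q{1:S}[\bar m]&=\rank\Q{\cT}[\bar m] &&\text{for every }\cT.\label{eq:span}
\end{align}
\end{theorem}
\begin{proof}
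Choose $\cT$ uniformly and independently of $F$, and put
\[
g(\cI)=\E\rank\Q{\cT}[\cI].
\]
By privacy, $g$ does not depend on $m$.
For $m\in\cI$, Lemma \ref{lem:basis}, \eqref{eq:peel}, and (F2) give in turn
\begin{equation}\label{eq:step}
g(\cI)\ \ge\ \rho\,\E\rank\Q{1:S}[\cI]
\ =\ \rho\bigl(L+\E\rank\Q{1:S}[\cI\setminus m]\bigr)
\ \ge\ \rho\bigl(L+g(\cI\setminus m)\bigr).
\end{equation}
By the lemma, applied to each $f$, the first inequality is tight exactly when \eqref{eq:indep} holds for this pair $(m,\cI)$ and all $f$.
The second is tight exactly when $\Q{1:S}[\cI\setminus m]$ and $\Q{\cT}[\cI\setminus m]$ have the same rank for all $f$ and $\cT$.
For $\cI=[1:M]$ this is \eqref{eq:span}, and by (F2) that case implies the others.
Thus \eqref{eq:indep} and \eqref{eq:span} say precisely that \eqref{eq:step} is tight for all pairs $m\in\cI$.

Start from $g(\emptyset)=0$ and insert the $M$ indices one at a time.
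By \eqref{eq:step},
\begin{equation}\label{eq:total}
g([1:M])\ \ge\ L(\rho+\rho^2+\dots+\rho^M)\ =\ \rho L/C,
\end{equation}
with equality exactly when all $M$ steps are tight.
Neither side depends on the order of insertion, and every pair $m\in\cI$ is a step of some order.
So equality in \eqref{eq:total} is equivalent to \eqref{eq:indep} and \eqref{eq:span}.

Finally, (F1) gives
\[
\rho\,d_{[1:S]}=\E\sum_{j\in\cT}\rank\Q{j}\ \ge\ g([1:M]),
\]
with equality under \eqref{eq:indep}.
Hence $d_{[1:S]}\ge L/C$, with equality if and only if both conditions hold.
\end{proof}

\subsection{Conditions for Robust and Byzantine Capacity}
With a spare server, it is enough to require the spanning condition of one coalition, which may even depend on the key.
The case $T=1$ of the next theorem is \cite[Theorem 3]{MM}.

\begin{theorem}[Conditions for Robust and Byzantine Capacity]\label{thm:robust}
Let $\mu>0$ and $1\le T<S$.
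A correct and private linear scheme for robust or Byzantine PIR achieves capacity if and only if, for all $m$ and $f$,
\begin{align}
\rank\Q{\kappa}[\cI]&=\sum_{j\in\kappa}\rank\Q{j}[\cI]\qquad\text{for every $\kappa$ and every }\cI\ni m,\label{eq:rindep}\\
\rank\Q{1:N}[\bar m]&=\max_{\cT}\,\rank\Q{\cT}[\bar m].\label{eq:rspan}
\end{align}
In that case every $\cT$ attains the maximum.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:correct}, each $\kappa$ is by itself a correct and private scheme with $\mu=0$.
So $d_\kappa\ge L/C$ by Theorem \ref{thm:colluding}.
The robust download is the maximum of the $d_\kappa$, and the Byzantine download is $N/S$ times their mean.
In both cases, capacity is achieved exactly when $d_\kappa=L/C$ for every $\kappa$.

\emph{Necessity.}
Theorem \ref{thm:colluding}, applied to each $\kappa$, gives \eqref{eq:rindep}.
Given $\cT$ and a server $j$, choose $\kappa\supseteq\cT\cup\{j\}$.
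Then \eqref{eq:span} shows that the rows of $\Q{\cT}[\bar m]$ span those of $\Q{j}[\bar m]$.
So \eqref{eq:rspan} holds, and every $\cT$ attains the maximum.

\emph{Sufficiency.}
Define $c_0=0$ and $Sc_k=L+Tc_{k-1}$, so that $Sc_M=L/C$.
We show by induction on $k=|\cI|$ that
\begin{equation}\label{eq:rigid}
\rank\Q{\cK}[\cI]=|\cK|\,c_k\qquad\text{for all $m$, $f$, and }|\cK|\le T.
\end{equation}
The case $k=0$ is trivial, so let $k\ge1$.
By privacy, the set of possible values of $\Q{\cK}$ does not depend on $m$, so we may assume $m\in\cI$.
Fix $f$ and put $\cJ=\cI\setminus m$.
By induction, every $\Q{\cT}[\cJ]$ has rank $Tc_{k-1}$.
By \eqref{eq:rspan} and (F2), so does $\Q{1:N}[\cJ]$, and hence so does every $\Q{\kappa}[\cJ]$.
Now \eqref{eq:rindep} and \eqref{eq:peel} give
\[
\sum_{j\in\kappa}\rank\Q{j}[\cI]=L+Tc_{k-1}=Sc_k\qquad\text{for every }\kappa.
\]
Since $N>S$, any two servers can be completed to sets $\kappa$ by the same $S-1$ others.
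All the ranks $\rank\Q{j}[\cI]$ are therefore equal, and their value is $c_k$.
With \eqref{eq:rindep} and (F1), this proves \eqref{eq:rigid}.
Taking $k=M$ and $|\cK|=1$ gives $d_\kappa=Sc_M=L/C$.
\end{proof}

\subsection{Summary}
Table \ref{tab:summary} collects the results.
The matrix conditions are required for all $m$, $f$, $\kappa$, and $\cI\ni m$, and the capacity conditions apply to correct and private schemes.

\begin{table}[ht]
\centering
\caption{Conditions for linear PIR with $N=S+\mu$ servers and $1\le T<S$}\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|}
\hline
Property & Condition\\ \hline
Correctness & $D\Q{\kappa}=P_m$ for some $D$\\ \hline
Privacy & $|\{f:\Q{\cT}(f)=q\}|$ is independent of $m$, for all $\cT$ and $q$\\ \hline
Capacity & $\rank\Q{\kappa}[\cI]=\sum_{j\in\kappa}\rank\Q{j}[\cI]$, and\\
 & $\rank\Q{1:N}[\bar m]=\rank\Q{\cT}[\bar m]$ for every $\cT$ (one $\cT$ suffices if $\mu>0$)\\ \hline
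\end{tabular}
\end{table}

\section{Confirmation}\label{sec:confirmation}
\subsection{Zhang and Xu's Colluding PIR}
Consider the scheme \eqref{eq:scheme} with $S=T+1$.
The first $T$ servers reveal $u_jW_m$ and $v_jW_{\bar m}$ for $j\le T$.
Subtracting the sum of the latter from the last response gives $u_{T+1}W_m$, so the scheme is correct.

Any $T$ of the $u_j$ are uniformly distributed over the linearly independent $T$-tuples.
So are any $T$ of the $v_j$, since they arise from $v_1,\dots,v_T$ by a fixed invertible $T\times T$ matrix.
The two tuples are statistically independent, so exchanging them preserves their joint distribution.
The scheme is therefore private.

Both sides of \eqref{eq:indep} equal $T+1$ for $\cI=\{m\}$ and $2T+1$ for $\cI=\{1,2\}$.
Both sides of \eqref{eq:span} equal $T$.
Accordingly, the rate $(T+1)/(2T+1)$ equals $C=S/(S+T)$.

\subsection{The Same Scheme with Idle Servers}\label{sec:idle}
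Now let $S\ge T+2$ and $\mu=0$, and send zero queries to the additional servers.
Correctness, privacy, \eqref{eq:indep}, and the rate are unchanged.
Moreover,
\[
\rank\Q{1:S}[\bar m]=T=\max_{\cT}\,\rank\Q{\cT}[\bar m],
\]
so both conditions printed in \cite[Theorem 5]{MM} hold.
The scheme also meets the side assumptions of \cite{MM}, namely that the full query determines $(m,f)$ and has the same entropy for every $m$.
Indeed, $m$ is the index of the block of rank $T+1$, and $f$ can then be read off.
Nevertheless,
\[
\cR=\frac{T+1}{2T+1}<\frac{S}{S+T}=C.
\]
For $T=2$ and $S=4$, this is $3/5<2/3$.
Thus a maximum cannot replace ``every $\cT$'' in Theorem \ref{thm:colluding}.
The case $T=1$ shows that \cite[Lemma 4]{MM} needs the same correction.
Condition \eqref{eq:span} detects the loss, because it fails for any coalition containing an idle server.

\section{Conclusion}
For zero-error linear PIR with $T<S$ and download measured by rank, the two capacity conditions are the two equality cases of the recursion \eqref{eq:step}.
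With colluding servers alone, the spanning condition must be imposed on every coalition.
With unresponsive or Byzantine servers, one coalition is enough, because the spare servers force all queries to have the same rank.

\end{document}
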